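# Proving Distribution Properties is Harder than Learning the Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Bob has drawn enough samples to learn an unknown distribution over $N$ elements, and has run an analysis on what he learned. Alice has far fewer samples and does not trust him. Does Bob have enough data to convince her of the result, short of sending her the entire distribution?

We show that in general he does not. We exhibit a distribution property, approximable by uniform $\mathsf{NC}$ circuits, with the following feature. For $k\ge\log^{10}N$, every statistically sound interactive proof with a sublinear-sample verifier and $N/k$ bits of communication needs an honest prover with $\widetilde\Omega(kN)$ samples. The bound is unconditional, and it allows private coins and any number of rounds. In particular, the quasi-linear prover sample complexity stated in the main theorem of Herman and Rothblum [ECCC TR24-094] cannot be achieved.

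We also give a matching protocol. For every property approximable in uniform $\mathsf{NC}$ and every $k\le N^{1/4-\Omega(1)}$, a polynomial-time prover with $\widetilde O(kN)$ samples convinces a sublinear public-coin verifier using $\widetilde O(N/k)$ bits. In this range, shortening the proof by a factor of $k$ costs the prover a factor of $\widetilde\Theta(k)$ in data.

## 1 Introduction

How much data does an analyst need in order to be believed? To decide a property of an unknown distribution $D$ over $[N]$, he can draw about $N$ samples, learn $D$, and compute the answer. Interactive proofs for distribution properties, introduced by Chiesa and Gur [CG18], let him convince a verifier that has far fewer samples. In the simplest protocol he sends the learned distribution, and the verifier tests it against $D$ with about $\sqrt N$ samples. That proof is as long as a description of $D$. We ask:

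*Is the data that suffices for learning a distribution also enough for giving a short proof about it?*

Earlier results point to a positive answer. Learning suffices for label-invariant properties [HR23]. It also suffices for all efficiently approximable properties if soundness may rest on cryptography [HR25a]. For statistical soundness and general bounded-depth properties, Herman and Rothblum [HR24] construct proofs with $N^{1-\Omega(1)}$ communication, and state that their honest prover uses $\widetilde O(N)$ samples.

### 1.1 This Work: The Sample Complexity of Succinct Proofs

We show that the answer is negative, and we determine how much additional data is needed.

We use the model of [HR24]. A property is *$\rho$-approximately decided* by a logspace-uniform circuit family if the circuit distinguishes distributions that are $\delta_c$-close to the property from those that are $\delta_f$-far. The circuit receives a full description of the distribution and any thresholds with $\delta_f-\delta_c\ge\rho$. Distances are in total variation. A proof system with parameters $(\varepsilon_c,\varepsilon_f)$ must accept $\varepsilon_c$-close distributions and reject $\varepsilon_f$-far ones (Definition 3.1).

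**Theorem 1.1** (Main result: short proofs need more data)**.** *There are a property $\mathcal P$ that can be $O(1/\log^2N)$-approximately decided in logspace-uniform $\mathsf{NC}$, and an $\varepsilon=\Theta(1/\log N)$, such that the following holds. Consider any proof system for $\mathcal P$ with parameters $(0,\varepsilon)$ whose verifier draws at most $N/(20\log N)$ samples. If the honest prover draws $M$ samples and the communication is $c\ge1$ bits, then*
$$c\cdot(M+N\log N)=\Omega\left(N^2/\log^8N\right).$$

The theorem places no limit on rounds, private coins or running times. It still holds if the verifier may replace any of its samples by an adaptive query for the exact probability of an element.

**Theorem 1.2** (A matching protocol)**.** *Fix $\alpha\in(0,1/4)$. Let $1\le k\le N^{1/4-\alpha}$ and $\rho\ge1/\mathsf{poly}(N)$. Suppose that a property can be $\rho$-approximately decided in depth $\mathsf D$ and size $\mathsf S\ge N$. Then for all $\varepsilon_f-\varepsilon_c\ge3\rho$ it has a public-coin proof system with the following costs, where $\widetilde O$ hides $\mathsf{poly}(\log\mathsf S,1/\rho)$ factors.*

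- *The honest prover draws $O(kN\log N/\rho^2)$ samples and runs in time $\mathsf{poly}(\mathsf S)$.*
- *The communication is $\widetilde O(N/k+\mathsf D)$.*
- *The verifier draws $O(k^2\sqrt N\log N/\rho^2)$ samples and runs in time $\widetilde O(N/k+k^2\sqrt N+\mathsf D)$.*

Consider $\mathsf{NC}$ properties, inverse-polylogarithmic accuracy, and verifiers with $N^{1-\Omega(1)}$ samples. The two theorems show that the worst-case sample complexity of proving with $c$ bits is
$$\widetilde\Theta(N^2/c)\qquad\text{for all }\ N^{3/4+\alpha}\le c\le N/\log^{10}N .$$

**Comparison to known results.** By Theorem 1.1, a prover with $\widetilde O(N)$ samples needs $\widetilde\Omega(N)$ communication. For such a prover, sending the learned distribution is essentially optimal. Hence Theorem 1.1 of [HR24] is false as stated in the version of May 19, 2024.

The discrepancy lies in the count of the prover's samples. That protocol invokes a tagged-sample protocol whose prover uses $\widetilde O(N)\cdot\mathsf{poly}(1/\sigma)$ samples, and it sets $\sigma=N^{-\Omega(1)}$. Our result does not contradict their bounds on the verifier, or the existence of a polynomial-time prover. It shows that no other protocol can remove the polynomial overhead in samples.

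At their communication bound of $\widetilde O(N^{37/38})$, Theorem 1.2 uses the optimal $\widetilde O(N^{39/38})$ prover samples. It also lowers the verifier's samples from $\widetilde O(N^{18/19})$ to $\widetilde O(N^{21/38})$.

Finally, Theorem 1.1 separates proofs from the arguments of [HR25a], which use $\widetilde O(\sqrt N)$ communication. In this setting, collision-resistant hashing replaces a polynomial factor of data.

### 1.2 Further Related Work

The prover's sample complexity has mostly been studied below the cost of learning. Herman and Rothblum [HR25b] show that proving can require a linear number of samples even when testing is sublinear. Provers with sublinear sample complexity are constructed in [GR25, GHR25]. Kalai and Rothblum [KR15] prove a query–communication lower bound for proofs of proximity, under a cryptographic assumption.

Our lower bound builds on Pelleriti and Pokutta [PP26], who bound the size of linear and semidefinite programs by evaluating a truncated noise kernel on strings of bounded independence. Proposition 4.2 is a Gaussian version of their factor-and-correct argument, which they credit in part to Kothari and Lin. For noise rate $t$ and independence $\ell$, their exponent is $t^{3/2}\ell$. That rate would give only about $k^{2/3}N$ samples here. We obtain the exponent $t\ell$, up to logarithms, in the scalar Gaussian setting. Complex noise parameters were used earlier in the study of heat smoothing [MN14]. Holmgren and Wein [HW21] used decodable codes to separate low-degree polynomials from noise-tolerant algorithms.

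Our protocol follows [HR24] in running a proof of proximity [RVW13, RR20] on a string that represents $D$. The string is produced by polar-code quantization [Ari09, KU10], in the channel-simulation form of [SBPW24], with large kernels as in [GRY20]. The obstacle facing the prover resembles replicable estimation, where a quadratic cost in the dimension also arises [HIKLY24].

## 2 Technical Overview

This section is informal, and the proofs do not rely on it.

### 2.1 Warm-up: Rounding Each Probability

A proof of proximity concerns one fixed string. To use it, we must derive a string from $D$, say by rounding each probability at scale $1/N$. A prover with $kN$ samples knows a typical probability up to relative error $1/\sqrt k$. He therefore rounds about $N/\sqrt k$ of the probabilities incorrectly. The verifier has to tolerate these errors, and a cheating prover can exploit the tolerance unless the communication is about $N/\sqrt k$. We show that a loss of this kind is inherent, and that its true size is $N/k$.

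### 2.2 A Cheating Prover by Extrapolation

We use distributions $D_x$ indexed by $x\in\mathbb R^n$, with $n=\Theta(N)$. In the YES case $x$ is Gaussian. In the NO case its signs form a Reed–Solomon codeword, and any $\widetilde\Omega(n)$ of its coordinates are still independent Gaussians. A decoder tells the two cases apart.

A prover with $kN$ samples sees $x$ only through Gaussian noise of rate $t\approx1/k$. So the probability that he sends a given sequence of messages, as a function of $x$, is within $e^{-t\ell}$ of a polynomial of degree $\ell$. The cheating prover evaluates these polynomials at his NO instance and plays accordingly. For $\ell=\widetilde\Theta(n)$, bounded independence says that he succeeds as often as the honest prover does.

The difficulty is that the polynomials could be negative on NO instances, and would then not define a strategy. Theorem 4.1 bounds their negative part by $e^{-\widetilde\Omega(t\ell)}$. This can be repaired simultaneously for all $2^c$ transcripts when $c\ll t\ell\approx N/k$.

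### 2.3 Towards a Matching Protocol

We split the domain into about $k^2$ blocks and round each block of probabilities jointly, to a point of a random code. The code is barely dense enough for the honest prover to find a nearby point. So for a block of length $G$, only $2^{\widetilde O(G/k)}$ points could pass the verifier's statistical test. A hash of $\widetilde O(G/k)$ bits singles out one of them. The hashes thus fix a string, and the proof of proximity asks the prover to open only $\widetilde O(k)$ of its blocks.

**Digest.** In both directions, $N/k$ measures the prover's remaining uncertainty about $D$. We do not prove tightness for $c\le N^{3/4}$. We also do not claim that the verifier's sample complexity in Theorem 1.2 is optimal.

**Organization of Paper.** Section 3 contains preliminaries. Sections 4 and 5 prove Theorem 1.1. Sections 6 and 7 prove Theorem 1.2.

## 3 Preliminaries

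Throughout, $N$ is sufficiently large, $\log$ is in base 2, and $u_-=\max\{0,-u\}$.

**Definition 3.1** (Proof system)**.** *A prover and a verifier draw independent samples from $D$ and interact. If $D$ is $\varepsilon_c$-close to the property, the honest prover makes the verifier accept with probability at least $2/3$. If $D$ is $\varepsilon_f$-far, no prover strategy, even one that depends on $D$, makes the verifier accept with probability above $1/3$. Communication is counted in both directions.*

**Theorem 3.2** (Proofs of proximity [RR20]; see [HR24, Theorem 4.7])**.** *Let $\mathcal L$ be a language of pairs $(e,y)$, with $|y|=n$ and $|e|\le n$, decided by logspace-uniform circuits of depth $\mathsf D\ge\log n$ and size $\mathsf S\ge n$. For every $\delta>0$ there is a public-coin protocol in which the verifier reads $e$ and, after the interaction, queries $\mathsf{polylog}(n)/\delta$ bits of $y$.*

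- *If $(e,y)\in\mathcal L$, the verifier accepts when the prover is honest.*
- *If $y$ differs in more than $\delta n$ bits from every $y'$ with $(e,y')\in\mathcal L$, the verifier accepts with probability at most $0.01$ against any prover.*

*Up to $\mathsf{polylog}(\mathsf S)$ factors, the communication is $\delta n+\mathsf D$ and the verifier's time is $\delta n+1/\delta+\mathsf D+|e|$. The honest prover runs in time $\mathsf{poly}(\mathsf S)$.*

### 3.1 Gaussian Analysis

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. In Sections 3.1, 4 and 5, unlabeled expectations and $L_p$ norms are with respect to $\gamma$. Functions may take values in a separable Hilbert space $\mathcal H$, with norm $|\cdot|$.

Write $u=\sum_ju^{=j}$ for the Hermite decomposition by degree, and $u^{\le\ell}$ for its truncation. For complex $|z|\le1$, let $T_zu=\sum_jz^ju^{=j}$. This is a contraction on $L_2$. For $r\in[0,1)$ we have $T_ru(x)=\mathbb E_{g\sim\gamma}\,u(rx+\sqrt{1-r^2}\,g)$.

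Let $V_ru(x)$ denote the whole function $g\mapsto u(rx+\sqrt{1-r^2}\,g)$, viewed as a vector in the Hilbert space $L_2(\gamma;\mathcal H)$. Let $\Pi_K$ project that space onto degree at most $K$ in $g$. With $H_{\boldsymbol\alpha}$ denoting the orthonormal Hermite polynomials,
$$|V_ru(x)|^2=T_r(|u|^2)(x),\tag{1}$$
$$V_ru(x)=\sum_{\boldsymbol\alpha}\frac{(1-r^2)^{|\boldsymbol\alpha|/2}}{\sqrt{\boldsymbol\alpha!}}\;T_r\partial^{\boldsymbol\alpha}u(x)\;H_{\boldsymbol\alpha}(g),\tag{2}$$
$$\|\Pi_KV_ru\|_2^2=\sum_j\Pr[\mathrm{Bin}(j,1-r^2)\le K]\cdot\|u^{=j}\|_2^2 .\tag{3}$$
Equations (2) and (3) follow from the Hermite addition formula, with derivatives taken term by term. Equation (3) also holds for $I-\Pi_K$, with the complementary probability.

We use the following form of the Chernoff bound. For a binomial variable with mean $\lambda$, the tail beyond $K$, on either side, has probability at most $\exp(-(\sqrt K-\sqrt\lambda)^2)$.

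## 4 Positivity under Bounded Independence

This section shows that truncating a noisy nonnegative function leaves it almost nonnegative on *every* distribution that matches enough Gaussian moments.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds. Let $t\in(0,1]$ and $m\ge2$, and let $\ell\ge C\frac mt\log^5\frac mt$ be an integer. Let $\nu$ be a distribution on $\mathbb R^n$ with the same moments as $\gamma$ up to degree $2\ell$. Then every measurable $a:\mathbb R^n\to[0,1]$ satisfies*
$$\mathbb E_\nu\Big[\big((T_{e^{-t}}a)^{\le\ell}\big)_-\Big]\le Ce^{-m}.$$

The proof uses two propositions. The first writes the noisy function as an approximate square under $\gamma$. The second lets us carry this identity over to $\nu$.

**Proposition 4.2** (Smooth square roots)**.** *For $a,t,m$ as above, there are numbers $\eta=\Theta(t/\log m)$ and $K=O(m\log^2m)$, with $\eta\le1/8$ and $K\ge m$, and a Hilbert-valued function $f$ with $|f|\le e^K$, such that $h=T_{e^{-\eta}}f$ satisfies*
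$$|h|\le2\qquad\text{and}\qquad\big\||h|^2-T_{e^{-t}}a\big\|_2=O(e^{-m}).$$

**Proposition 4.3** (Products)**.** *Let $\phi$ be a scalar polynomial of degree at most $\ell$, and let $\psi$ be a Hilbert-valued polynomial of degree at most $d$. For every complex $|z|\le1$,*
$$\|T_z(\phi\psi)\|_1\le e^{2|1-z|\sqrt{d\ell}}\;\|\phi\|_2\|\psi\|_2 .$$

*Proof of Theorem 4.1.* Let $\sigma=T_{e^{-t}}a$, and take $\eta,K,f,h$ from Proposition 4.2. Set $d=\lceil2K/\eta\rceil$ and $\psi=h^{\le d}$. Then
$$\|\psi\|_2\le2,\qquad\|h-\psi\|_2\le e^{K-\eta d}\le e^{-m}.$$
By choosing $C$ large, we may assume that $\ell\ge C'd\ln^2(1/\eta)$ for any desired constant $C'$.

Let $b$ be the indicator of $\{\sigma^{\le\ell}<0\}$. Polynomials of degree at most $\ell$ have the same $L_2$ norm under $\nu$ and under $\gamma$. By Riesz representation, there are polynomials $\phi$ (scalar) and $\chi$ (Hilbert-valued) of degree at most $\ell$, with $\|\phi\|_2\le1$ and $\|\chi\|_2\le2$, such that
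$$\mathbb E[\phi Q]=\mathbb E_\nu[bQ]\qquad\text{and}\qquad\mathbb E\langle\chi,Q\rangle=\mathbb E_\nu[b\langle\psi,Q\rangle]\tag{4}$$
for all scalar, respectively Hilbert-valued, polynomials $Q$ of degree at most $\ell$.

Put $u=\phi\psi-\chi$. By (4), $u$ is orthogonal to every polynomial of degree at most $\ell-d$. Hence the polynomial
$$\Gamma(z)=\sum_jz^j\,\mathbb E\langle u^{=j},f\rangle$$
is divisible by $z^{\ell-d}$. On the unit circle, Proposition 4.3 gives
$$|\Gamma(z)|\le e^K\|T_zu\|_1\le4e^{K+2|1-z|\sqrt{d\ell}}.$$

The Poisson kernel of the unit disc at the point $e^{-\eta}$ is $O(\eta/(\eta^2+\vartheta^2))$ at angle $\vartheta\in[-\pi,\pi]$. So the average of $|1-z|$ against it is $O(\eta\ln(1/\eta))$. Since $\ln|\Gamma(z)/z^{\ell-d}|$ is subharmonic (unless $\Gamma\equiv0$),
$$\ln|\Gamma(e^{-\eta})|\le-\eta(\ell-d)+K+\ln4+O\big(\sqrt{d\ell}\;\eta\ln(1/\eta)\big)\le-\eta\ell/2\le-m .$$
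The last two steps use $\ell\ge C'd\ln^2(1/\eta)$ and $\eta d\ge2K\ge2m$.

On the other hand,
$$\Gamma(e^{-\eta})=\mathbb E\langle u,h\rangle=\mathbb E[\phi\langle\psi,h\rangle]-\mathbb E\langle\chi,h\rangle .$$
Since $|h|\le2$, the function $\langle\psi,h\rangle-\sigma=\langle\psi-h,h\rangle+(|h|^2-\sigma)$ has $L_2$ norm $O(e^{-m})$. So, up to $O(e^{-m})$:

- the first term equals $\mathbb E[\phi\sigma]=\mathbb E[\phi\sigma^{\le\ell}]=\mathbb E_\nu[b\sigma^{\le\ell}]$;
- the second term equals $\mathbb E\langle\chi,\psi\rangle=\mathbb E_\nu[b|\psi|^2]\ge0$.

Therefore $\mathbb E_\nu[b\sigma^{\le\ell}]\ge-O(e^{-m})$, which is the claim. □

### 4.1 Proof of Proposition 4.2

Set $J=\lceil\log m\rceil+2$, $r=e^{-t/(J+1)}$, $p=1-r^2$ and $K_j=4m(2j-1)^2$. Let $A=a+e^{-m}$ and $F_j=T_{r^j}A$, so that $e^{-m}\le F_j\le2$. Starting from $u_1=\sqrt{F_1}$, define
$$v_j=\Pi_{K_j}V_ru_j,\qquad w_j=V_ru_j-v_j,\qquad u_{j+1}=\sqrt{F_{j+1}}\cdot v_j/|v_j| .$$
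Where $v_j=0$, use a fixed unit vector in place of $v_j/|v_j|$. By (1), $|u_j|^2=F_j$ and $|v_j|^2+|w_j|^2=F_{j+1}$.

**Claim 4.4.** *Let $\epsilon_j=2^{-2^{j-1}}$. There are functions $\xi_j\ge0$ such that, pointwise, $|w_j|\le\epsilon_j\sqrt{F_{j+1}}+\xi_j$. They satisfy $\xi_1=0$ and $\|\xi_{j+1}\|_2\le2\|\xi_j\|_2+3e^{-2m}$.*

*Proof.* We start with $j=1$. We have $\nabla F_1(x)=\frac r{\sqrt p}\,\mathbb E_g[g\,A(rx+\sqrt p\,g)]$. So $\nabla F_1/F_1=\frac r{\sqrt p}\,\mu$, where $\mu$ is the mean of a distribution whose density with respect to $\gamma$ is at most $2e^m$. Jensen's inequality applied to $e^{\langle\mu,g\rangle}$ gives $e^{|\mu|^2}\le2e^me^{|\mu|^2/2}$, so $|\mu|^2\le4m$. Thus $|\nabla u_1|^2\le mF_1/p$.

Every smooth $U$ satisfies $\|U^{>K}\|_2^2\le\|\nabla U\|_2^2/K$. Applying this in the variable $g$ yields
$$|w_1|^2\le\frac p{K_1}\,T_r|\nabla u_1|^2\le F_2/4 .$$

For the inductive step, use the hypothesis together with $|w_j|\le\sqrt{F_{j+1}}$:
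$$|u_{j+1}-v_j|=\sqrt{F_{j+1}}-|v_j|\le\frac{|w_j|^2}{\sqrt{F_{j+1}}}\le\epsilon_j|w_j|+\xi_j\le\epsilon_j^2\sqrt{F_{j+1}}+2\xi_j .$$
So we can write $u_{j+1}=v_j+e+e'$, with $|e|\le\epsilon_{j+1}\sqrt{F_{j+1}}$ and $|e'|\le2\xi_j$.

Let $R=(I-\Pi_{K_{j+1}})V_r$, so that $w_{j+1}=Ru_{j+1}$. By (1), $|Re|\le\epsilon_{j+1}\sqrt{F_{j+2}}$ and $\|Re'\|_2\le2\|\xi_j\|_2$. We take $\xi_{j+1}=|Re'|+|Rv_j|$, and it remains to bound $\|Rv_j\|_2$.

Let $d=4m(2j)^2/p$, so that $\sqrt{pd}$ is at distance $2\sqrt m$ from both $\sqrt{K_j}$ and $\sqrt{K_{j+1}}$. Split
$$v_j=\Pi_{K_j}V_ru_j^{\le d}+\Pi_{K_j}V_ru_j^{>d}.$$
By (3) and the Chernoff bound, the second part has norm at most $\sqrt2e^{-2m}$. The first part has degree at most $d$ in $x$ and norm at most $\sqrt2$. By the same two facts, its image under $R$ has norm at most $\sqrt2e^{-2m}$. Hence $\|Rv_j\|_2\le3e^{-2m}$. □

Take $h=v_J$, so that $|h|^2\le2$. The claim gives $\|w_J\|_2\le\sqrt2\cdot4^{-m}+3\cdot2^Je^{-2m}=O(e^{-m})$. Also,
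$$|h|^2=T_{e^{-t}}a+e^{-m}-|w_J|^2\qquad\text{and}\qquad|w_J|\le\sqrt2 .$$
This proves the approximation bound.

Finally, let $K=K_J$ and $e^{-\eta}=\sqrt r$. Obtain $f$ from $\Pi_KV_{\sqrt r}\,u_J$ by multiplying its part of degree $i$ in $g$ by $(1+r)^{i/2}$. By (2), $h=T_{\sqrt r}f$. By (1), $|f|\le\sqrt2\cdot2^{K/2}\le e^K$. □

### 4.2 Proof of Proposition 4.3

For $z\in[0,1)$, Equation (2) and Parseval's identity in $g$ give
$$T_z(\phi\psi)=\sum_{\boldsymbol\alpha}\frac{(1-z^2)^{|\boldsymbol\alpha|}}{\boldsymbol\alpha!}\;T_z\partial^{\boldsymbol\alpha}\phi\cdot T_z\partial^{\boldsymbol\alpha}\psi .$$
Both sides are polynomials in $z$, so the identity holds for complex $z$ as well. Moreover,
$$\sum_{|\boldsymbol\alpha|=i}\frac{\|\partial^{\boldsymbol\alpha}\phi\|_2^2}{\boldsymbol\alpha!}=\sum_j\binom ji\|\phi^{=j}\|_2^2\le\frac{\ell^i}{i!}\|\phi\|_2^2,$$
and similarly for $\psi$ with $d$ in place of $\ell$. By Cauchy–Schwarz, the terms with $|\boldsymbol\alpha|=i$ have total $L_1$ norm at most
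$$\frac{\big(|1-z^2|\sqrt{d\ell}\big)^i}{i!}\,\|\phi\|_2\|\psi\|_2 .$$
Sum over $i$ and use $|1-z^2|\le2|1-z|$. □

## 5 The Lower Bound

The hard property says that no Reed–Solomon codeword fits a distribution of labeled examples.

**Construction 5.1.** *Let $b$ be the largest integer with $2b2^b\le N$. Set $q=2^b$, $n=bq$ and $\theta=1/(16b)$. Identify $[n]\times\{\pm1\}$ with a subset of $[N]$.*

*Let $\mathcal C\subseteq\{\pm1\}^n$ consist of the evaluation tables of polynomials over $\mathbb F_q$ of degree less than $q/2$, with each symbol written as $b$ bits. For $y\in\{\pm1\}^n$, let $U_y$ be uniform on $\{(i,y_i):i\in[n]\}$. Define*
$$\mathrm{fit}(D)=\min_{y\in\mathcal C}\delta_{TV}(D,U_y),\qquad\mathcal P_N=\{D:\mathrm{fit}(D)\ge\theta\}.$$

Note that $n\ge N/5$ and $q/4\ge N/(20\log N)$. Distinct codewords satisfy $\delta_{TV}(U_y,U_{y'})\ge8\theta$. Any $q/2$ bits of a random codeword are independent and uniform.

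**Claim 5.2.** *$\mathcal P$ can be $2\theta^2$-approximately decided in logspace-uniform $\mathsf{NC}$.*

*Proof.* Let $\delta(D)=\max\{0,\theta-\mathrm{fit}(D)\}$. We first show that
$$\delta(D)\le\delta_{TV}(D,\mathcal P)\le\delta(D)+\theta^2 .\tag{5}$$
The left inequality is the triangle inequality.

For the right one, suppose that $\delta_{TV}(D,U_y)<\theta$ for some $y\in\mathcal C$. This distance equals $\sum_i\max\{0,1/n-D(i,y_i)\}$. Take the $\theta n$ lightest points $(i,y_i)$. Move their mass continuously to a point outside the support of $U_y$, until the distance from $U_y$ reaches $\theta$. The result is in $\mathcal P$, because all other codewords are far away. Every unit of mass moved increases the distance by one unit, except for the excess of these points over $1/n$. All $n$ points together have excess below $\theta$, so the lightest $\theta n$ have excess at most $\theta^2$. This proves (5).

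To compute $\delta(D)$, let $y'_i$ be the more likely label of $i$. Each $i$ with $y_i'\ne y_i$ contributes at least $1/n$ to $\|D-U_y\|_1$. So if $\delta_{TV}(D,U_y)<\theta$, then $y'$ differs from $y$ in fewer than $2\theta n=q/8$ bits. Berlekamp–Welch decoding then recovers $y$. It amounts to solving linear systems over $\mathbb F_q$, which is in uniform $\mathsf{NC}$ [BGH82, Mul87]. The circuit computes $\max\{0,\theta-\delta_{TV}(D,U_y)\}$ for the decoded word, or $0$ if decoding fails. It then compares this value with the thresholds. □

**The instances.** Set $\kappa=\theta/100$. For $x\in\mathbb R^n$, a sample from $D_x$ is a pair $(i,\mathrm{sign}(x_i+\kappa g))$, where $i\in[n]$ is uniform and $g$ is a fresh standard Gaussian.

Let $\nu$ be the law of $(y_i|g_i|)_{i\in[n]}$, where $y\in\mathcal C$ is uniform and $g\sim\gamma$. Under $\nu$, any $q/2$ coordinates are independent standard Gaussians.

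**Claim 5.3.** *If $x\sim\gamma$, then $D_x\in\mathcal P$ with probability at least $0.98$. If $x\sim\nu$, then $D_x$ is $\theta/2$-far from $\mathcal P$ with probability at least $0.99$.*

*Proof.* In both cases each $x_i$ is a standard Gaussian. So the expectation of $\delta_{TV}(D_x,U_{\mathrm{sign}(x)})$ is $\arctan(\kappa)/\pi\le\kappa/3$. By Markov's inequality, this distance is below $\theta/2$ with probability at least $0.99$.

Under $\nu$ we have $\mathrm{sign}(x)\in\mathcal C$, and (5) gives the second assertion. Under $\gamma$ the string $\mathrm{sign}(x)$ is uniform. Since $|\mathcal C|=2^{n/2}$, it is within relative distance $2\theta$ of $\mathcal C$ with probability $o(1)$. □

**Claim 5.4.** *There is a $t\in(0,1]$ with $1/t=O((M/N+\log N)\log^2N)$ such that the following holds for every $x$. Given only $w=e^{-t}x+\sqrt{1-e^{-2t}}\,g$, where $g\sim\gamma$, one can simulate $M$ samples from $D_x$ up to total variation $1/n$.*

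*Proof.* Let $k=\lceil6M/n+2\log n\rceil$. Draw the $M$ indices first. By the Chernoff bound, no index appears more than $k$ times, except with probability $n2^{-k}\le1/n$. It therefore suffices to generate $k$ independent observations $x_i+\kappa g_{ij}$ for every $i$.

Their average is distributed as $x_i+\kappa g_i/\sqrt k$. Their deviations from the average are independent of it, and their law does not depend on $x_i$. If $e^{2t}=1+\kappa^2/k$, the vector of averages is distributed as $e^tw$. □

*Proof of Theorem 1.1.* Take $\varepsilon=\theta/2$. We may assume that $c\le N$ and $M\le N^2$, since otherwise the bound holds. At the cost of a constant factor in $c$, we may also assume that the parties alternate in sending single bits, exactly $c$ in total.

**Strategies as vectors.** We use the sequence form of a strategy [KMS96]. For each partial transcript $\tau$, let $a_\tau$ be the probability that the prover sends his bits of $\tau$ when he is fed the verifier's bits of $\tau$. Then $a_\emptyset=1$, and
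$$a_{\tau0}+a_{\tau1}=a_\tau\ \text{ on the prover's turn},\qquad a_{\tau0}=a_{\tau1}=a_\tau\ \text{ on the verifier's turn}.\tag{6}$$
Conversely, every nonnegative solution of (6) with $a_\emptyset=1$ is a strategy: after $\tau$, send $1$ with probability $a_{\tau1}/a_\tau$.

On $D_x$, such a strategy is accepted with probability $\sum_{|\tau|=c}a_\tau v_\tau(x)$. Here $v_\tau(x)\in[0,1]$ is the probability that the verifier, when fed the prover's bits of $\tau$, sends its own bits of $\tau$ and accepts.

Split this probability according to the sequence of indices $i\in[n]$ that the verifier samples or queries. This writes $v_\tau$ as a finite sum of bounded functions, each depending on at most $q/4$ coordinates of $x$.

**The honest prover.** Run the honest prover on the simulated samples of Claim 5.4. This gives a strategy $(a_\tau(w))_\tau$ for every $w$. Let $\sigma_\tau=T_{e^{-t}}a_\tau$. Completeness and Claim 5.3 give
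$$\mathbb E_\gamma\sum_{|\tau|=c}\sigma_\tau v_\tau\ge0.98\cdot\tfrac23-\tfrac1n\ge0.65 .$$

Set $\ell=q/4$ and $m=2c+C_0$, for a large constant $C_0$. Suppose for contradiction that $\ell,m,t$ satisfy the hypothesis of Theorem 4.1.

Let $\tilde\sigma_\tau=\sigma_\tau^{\le\ell}$. Then $\|\sigma_\tau-\tilde\sigma_\tau\|_2\le e^{-t\ell}\le e^{-m}$. The product $\tilde\sigma_\tau v_\tau$ is a sum of functions of at most $q/2$ coordinates each. Hence
$$\mathbb E_\nu\sum_{|\tau|=c}\tilde\sigma_\tau v_\tau=\mathbb E_\gamma\sum_{|\tau|=c}\tilde\sigma_\tau v_\tau\ge0.65-2^ce^{-m}\ge0.64 .\tag{7}$$

**The cheating prover.** Noise and truncation are linear and preserve constants. So for every $x$, the vector $\tilde\sigma(x)$ satisfies (6) exactly, with $\tilde\sigma_\emptyset=1$.

Let $\pi$ be the strategy that sends uniform bits, so that $\pi_\tau\ge2^{-c}$. Let
$$\lambda(x)=2^c\sum_{|\tau|\le c}(\tilde\sigma_\tau(x))_- .$$
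Then $(\tilde\sigma(x)+\lambda(x)\pi)/(1+\lambda(x))$ is nonnegative, so it is a strategy. Its acceptance probability $\mathrm{acc}(x)$ on $D_x$ satisfies
$$\sum_{|\tau|=c}\tilde\sigma_\tau(x)v_\tau(x)\le(1+\lambda(x))\,\mathrm{acc}(x)\le\mathrm{acc}(x)+\lambda(x).$$
Soundness and Claim 5.3 give $\mathbb E_\nu[\mathrm{acc}]\le1/3+0.01$. Theorem 4.1 gives $\mathbb E_\nu[\lambda]\le2^{2c+1}Ce^{-m}\le0.01$. This contradicts (7).

Therefore $\ell<C\frac mt\log^5\frac mt$. Now substitute $\ell=\Omega(N/\log N)$, $m=O(c)$, $\log(m/t)=O(\log N)$, and the bound on $1/t$ from Claim 5.4. □

## 6 Rounding

We turn to the protocol. This section constructs a random set of points that has a member near any given vector, but few such members.

Fix a grid $\mathbb G=2^{-\Theta(\log N)}\mathbb Z$ that contains $\mathbb Z$, with a sufficiently large constant in the exponent. Other real quantities are computed to $\mathsf{polylog}(N)$ bits by the verifier and to $\mathsf{poly}(N)$ bits by the prover. The resulting errors are negligible next to the slack in every comparison, and we ignore them.

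Let $\beta=2\ln N$ and $\varsigma(u)=1/(1+e^{-u})$. Define
$$w(z)=\varsigma(\beta(2z+1))-\varsigma(\beta(2z-1)),\qquad\varphi=-\ln w,\qquad\mathrm{cost}(z_1,\dots,z_G)=\sum_i\varphi(z_i).$$
The function $w$ is even and has the following properties.

- By telescoping, $w(Y-\xi)$ is a probability distribution over $Y\in\mathbb Z$, for every real $\xi$. It gives probability at most $2e^{-\beta}$ to the event $|Y-\xi|\ge1$.
- We have $w(z)=(1-e^{-2\beta})\,\varsigma(\beta(2z+1))\,\varsigma(\beta(1-2z))$. Hence $|\varphi'|\le2\beta$ and $\varphi''\le2\beta^2$.

**Construction 6.1.** *Fix a block length $G$ and a slack $\Delta$. A* code *is a linear map $A$ on $\mathbb F_2^G$, given by a circuit of size $O(G\log G)$, together with a set $F\subseteq[G]$. A* seed *is a uniformly random pair $(\vartheta,v)\in(\mathbb G\cap[0,2))^G\times\mathbb F_2^G$. Define*
$$\Lambda_{\vartheta,v}=\{Y-\vartheta:\ Y\in\mathbb Z^G,\ A(Y\bmod2)\text{ differs from }v\text{ in at most }\Delta\text{ positions of }F\},$$
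*and set the threshold $E=|F|\ln2+\Delta$.*

**Proposition 6.2** (Packing)**.** *For every code, every $x\in\mathbb R^G$ and every $u\ge0$, the expected number of $y\in\Lambda_{\vartheta,v}$ with $\mathrm{cost}(y-x)\le E+u$ is at most $e^{u+\Delta}(G+1)^\Delta$.*

*Proof.* Fix $\vartheta$. Since $\sum_Ye^{-\mathrm{cost}(Y-\vartheta-x)}=1$, at most $e^{E+u}$ vectors $Y$ meet the cost bound. Each meets the parity condition with probability at most $2^{-|F|}(G+1)^\Delta$ over $v$. □

**Proposition 6.3** (Covering)**.** *For every $\alpha\in(0,1/4)$ there is a constant $B$ such that the following holds. Let $G\le N$ be a power of $B$, and let $\Delta\ge G^{1/2+\alpha}\log N$. In randomized time $\mathsf{poly}(N)$ one can find, with probability $0.99$, a code that admits a $\mathsf{poly}(N)$-time rounding algorithm as follows. Given any $q\in\mathbb G^G$ and a random seed, the algorithm outputs $y$ such that:*

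1. *The differences $y_i-q_i$ are independent and symmetrically distributed.*
2. *With probability at least $0.9$, we have $y\in\Lambda_{\vartheta,v}$, $\|y-q\|_\infty\le1$ and $\mathrm{cost}(y-q)\le E$.*

### 6.1 Polarization

We need a version of the large-kernel polarization theorem of [GRY20], and include a proof.

A *source* is a random pair $(S,W)$, where $S$ is a bit and $W$ has finite range. Let $e\in[0,1]$ be twice the error probability of the best guess of $S$ given $W$. Set $a=\alpha/3$ and $\Phi=\min\{e,1-e\}^a$.

Take $B$ independent copies of the source, and apply an invertible $B\times B$ matrix, called a *kernel*, to their bits. Call the result $U$. The $i$-th *child* is the source $(U_i,(U_{<i},W_1,\dots,W_B))$.

**Claim 6.4.** *If $B$ is large enough in terms of $\alpha$, then every source has a kernel whose children satisfy $\sum_i\Phi_i\le B^{1/2+\alpha}\Phi$.*

*Proof.* Guessing all $B$ bits separately shows that $e_i\le Be$. Next, given $W$, we may regard $S$ as either *stuck* at its more likely value or a fresh fair coin. It is stuck with overall probability $1-e$. If no copy is stuck then $U$ is uniform, so $1-e_i\le B(1-e)$.

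Thus $\Phi_i\le B^a\Phi$ for every kernel and every $i$. It suffices to find a kernel for which all but $5B^{1/2+a}$ children have $\Phi_i\le\Phi/B$. Let $\epsilon_0=B^{-2-1/a}$.

*Case $e\le\epsilon_0$.* Let the first $\lceil\log(B+1)\rceil$ rows be the parity checks of a Hamming code. They correct one wrong guess. So every later child has $e_i\le B^2e^2\le B^{-1/a}e$.

*Case $1-e\le\epsilon_0$.* Let $U_i=S_i+S_{i+1}$ for $i<B$, and $U_B=S_B$. The first $B-1$ outputs are uniform unless two copies are stuck. So these children have $1-e_i\le B^2(1-e)^2\le B^{-1/a}(1-e)$.

*Remaining case.* Here $\Phi\ge\epsilon_0^a$, which is inverse polynomial in $B$. Let $h=H(S|W)$ and $R=B^{1/2+a}$. The variable $-\log\Pr[S|W]$ has mean $h$ and exceeds $u$ with probability at most $2^{1-u}$. By Bernstein's inequality, its sum over the $B$ copies is within $R$ of $Bh$, except with probability $\exp(-\Omega(B^{2a}))$.

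Choose a uniformly random kernel. Any prefix of its rows is a universal hash function. This has two consequences.

- By the leftover hash lemma, the outputs with index at most $Bh-2R$ are jointly close to uniform given $W_1,\dots,W_B$.
- Given $W_1,\dots,W_B$, there are at most $2^{Bh+R}$ typical bit strings. So the first $\lceil Bh+2R\rceil$ outputs determine all later ones with high probability.

Both errors are $\exp(-\Omega(B^{2a}))$ on average over the kernel, and hence for some fixed kernel. All but $5R$ of its children have $\Phi_i\le\exp(-\Omega(aB^{2a}))\le\Phi/B$. □

Now take $G$ copies of a source and split them into $G/B$ batches. Apply the kernel to each batch. The $i$-th outputs of the batches are independent copies of the $i$-th child. Transform these recursively, for $i=1,\dots,B$ in order.

This defines an invertible map $U=AS$ with a circuit of size $O(G\log G)$. The $j$-th leaf of the recursion is the source $(U_j,(U_{<j},W_1,\dots,W_G))$. The probabilities
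$$p_j=\Pr[U_j=1\mid U_{<j},W_1,\dots,W_G]$$
are computed in polynomial time by the same recursion, applying Bayes' rule within each batch.

The kernels can be found efficiently. At each node, try all constantly many kernels. Estimate each $e_i$ to within $G^{-2/a}$ by sampling, and keep the kernel with the smallest estimated sum. This adds at most $2B/G^2$ to the bound of Claim 6.4 at each of fewer than $G$ nodes. So, with probability $0.99$, the leaves satisfy $\sum_j\Phi_j=O(G^{1/2+\alpha})$.

Let $F$ be the set of leaves whose estimated $e_j$ is at least $1/2$. For $j\in F$ we have $\mathbb E|2p_j-1|=1-e_j=O(\Phi_j)$. For $j\notin F$, Fano's inequality bounds the conditional entropy of $U_j$ by $O(\sqrt{e_j})=O(\Phi_j)$. The conditional entropies of all leaves sum to $G\cdot H(S|W)$. Therefore
$$\sum_{j\in F}\mathbb E|p_j-\tfrac12|=O(G^{1/2+\alpha}),\qquad G\cdot H(S|W)\le|F|+O(G^{1/2+\alpha}).\tag{8}$$

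### 6.2 Proof of Proposition 6.3

Let $\xi=q+\vartheta$. Consider drawing each $Y_i\in\mathbb Z$ independently, with probability $w(Y_i-\xi_i)$. Set $S_i=Y_i\bmod2$ and $W_i=\xi_i\bmod2$. Because $\vartheta$ is uniform, the pairs $(S_i,W_i)$ are independent copies of a source that does not depend on $q$. Let $(A,F)$ be the code constructed above for this source.

The rounding algorithm generates the same distribution in a different order.

1. It samples $U_1,\dots,U_G$ in turn, with probabilities $p_j$. For $j\in F$, it couples $U_j$ with the fair bit $v_j$ so that they differ with probability $|p_j-1/2|$.
2. It sets $S=A^{-1}U$, and samples each $Y_i$ conditioned on having parity $S_i$.
3. It outputs $y=Y-\vartheta$.

Averaged over the seed, the differences $z_i=y_i-q_i$ are independent, with law proportional to $w$ on $\mathbb G$. This proves Item 1.

For Item 2, each of the following four events has probability at least $0.98$.

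- We have $y\in\Lambda_{\vartheta,v}$. This follows from (8) and Markov's inequality.
- Every $|z_i|<1$. This follows from a union bound.
- We have $\sum_i-\ln\Pr[S_i|W_i]\le G\cdot H(S|W)\ln2+O(\sqrt G)$. This follows from Chebyshev's inequality.
- We have $\prod_i\mathbb 1[|z_i|<1]\cdot\Pr[S_i|W_i]/w(z_i)\le100$. Indeed, the integers at distance less than $1$ from $\xi_i$ have distinct parities. So each factor has expectation at most $1$, and Markov's inequality applies.

When all four hold, (8) gives $\mathrm{cost}(z)\le|F|\ln2+O(G^{1/2+\alpha})\le E$. □

## 7 Full Protocol

Let $G$ be the largest power of $B$ that is at most $N/k^2$, and let $\Delta=G/k$. Since $k\le N^{1/4-\alpha}$, we have $\Delta=\Omega(\sqrt G\,N^{2\alpha})$, so Proposition 6.3 applies. Pad the domain with dummy elements so that $G$ divides $N$, and split it into blocks of size $G$.

Let $\bar D(i)=D(i)/2+1/(2N)$. Both parties can sample from $\bar D$. Set
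$$\zeta=\rho/200,\qquad L=N/\zeta^2,\qquad x_i=\sqrt{L\bar D(i)} .$$
Then $\|x\|^2=L$ and $x_i\ge2$, where $\|\cdot\|$ is the Euclidean norm.

For an alleged value $q_i\ge1$ of $x_i$, define its error as $e_i=(x_i^2-q_i^2)/q_i$. Note that $|x_i-q_i|\le|e_i|$. The verifier checks alleged values with the $\chi^2$ statistic of [ADK15] and one linear statistic.

**Lemma 7.1** (The statistical test)**.** *Let $I\subseteq[N]$, with $|I|\le n\le N$ and $\sqrt n\le\Delta'\le n$. Given $q\in[1,\infty)^I$ and $a\in[-1,1]^I$, there is a test that uses $O(L\sqrt n\log N/\Delta')$ samples and, except with probability $N^{-3}$:*

- *accepts if $\|e\|^2\le\Delta'$ and $|\langle a,e\rangle|\le\Delta'$;*
- *rejects if either quantity exceeds $3\Delta'$.*

*Proof.* Let $\lambda=C\sqrt n/\Delta'$ for a large constant $C$, and draw $\mathrm{Poi}(\lambda L)$ samples from $\bar D$. The counts $n_i\sim\mathrm{Poi}(\lambda x_i^2)$ are independent. The statistics
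$$Z=\sum_{i\in I}\frac{(n_i-\lambda q_i^2)^2-n_i}{\lambda^2q_i^2},\qquad Z'=\sum_{i\in I}a_i\,\frac{n_i/\lambda-q_i^2}{q_i}$$
have means $\chi=\|e\|^2$ and $\langle a,e\rangle$.

Let $r_i=x_i^2/q_i^2\le1+|e_i|$. Using $1/\lambda\le\sqrt{\Delta'}/C$, we get
$$\mathrm{Var}\,Z=\frac2{\lambda^2}\sum r_i^2+\frac4\lambda\sum r_ie_i^2\le\frac{4(n+\chi)}{\lambda^2}+\frac{4(\chi+\chi^{3/2})}\lambda=O\!\left(\frac{(\chi+\Delta')^2}C\right).$$
If $\chi\le3\Delta'$, then also $\mathrm{Var}\,Z'\le\frac1\lambda\sum r_i\le3n/\lambda\le3\Delta'^2/C$.

Accept if $Z\le2\Delta'$ and $|Z'|\le2\Delta'$. By Chebyshev's inequality the error is at most $0.1$, even if we abort when more than $2\lambda L$ samples are requested. Take the majority of $O(\log N)$ repetitions. □

**The language $\mathcal L$.** A few heavy elements can carry much of the mass, so the prover lists them explicitly. The explicit input consists of $\varepsilon_c,\varepsilon_f$, a set $H$ and values $q_H$. The implicit input is a vector $y\in\mathbb G^N$, written with $O(\log N)$ bits per entry. Define
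$$R_i=q_i^2/L\quad(i\in H),\qquad R_i=\min\{y_i^2/L,\ 4k/N\}\quad(i\notin H).$$
Let $\widetilde D$ be the distribution on the original domain that is proportional to $\max\{0,2R_i-1/N\}$. The input is in $\mathcal L$ if both of the following hold:

- the *mass condition* $\sum_iR_i\ge1-22\zeta$;
- the property's circuit accepts $\widetilde D$ with thresholds $\varepsilon_c+\rho$ and $\varepsilon_f-\rho$.

This language has uniform circuits of depth $\mathsf D+\mathsf{polylog}(N)$ and size $\mathsf{poly}(\mathsf S)$.

**Claim 7.2.** *Suppose that $\|e_H\|^2\le3N$, and that $y$ differs in at most $\zeta N/k$ entries from a vector $y^*$ with $\|y^*-x\|^2\le9N$.*

1. *If $\bar D(i)\le4k/N$ for all $i\notin H$, then the mass condition holds.*
2. *If the mass condition holds, then $\delta_{TV}(\widetilde D,D)\le\rho$.*

*Proof.* On any set of coordinates, $\|u-x\|\le3\sqrt N=3\zeta\sqrt L$ implies $\sum|u_i^2-x_i^2|\le9\zeta L$, by Cauchy–Schwarz. Apply this to $q_H$ and to $y^*$. Each entry where $y\ne y^*$ changes $R$ by at most $4k/N$. Hence
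$$\|R-\bar D^{\rm cap}\|_1\le9\zeta+9\zeta+4\zeta=22\zeta,$$
where $\bar D^{\rm cap}$ is $\bar D$ with its entries outside $H$ capped at $4k/N$. This gives Item 1.

If the mass condition holds, then capping removed at most $44\zeta$ of mass, so $\|R-\bar D\|_1\le66\zeta$. Thus $(2R_i-1/N)_i$ is within $132\zeta$ of $D$ in $\ell_1$. Taking positive parts and dropping dummy elements does not increase this distance. Normalizing at most doubles it. So $\delta_{TV}(\widetilde D,D)\le132\zeta\le\rho$. □

---

**Protocol 7.3: Verifying a General Property with $\widetilde O(N/k)$ Communication**

1. **P:** draw $O(kL\log N)$ samples from $\bar D$, and let $\widehat D$ be their empirical distribution. Let $q_i$ be $\sqrt{L\widehat D(i)}$, rounded to $\mathbb G$. Send the set $H=\{i:q_i^2\ge kL/N\}$, the values $q_H$, and a code $(A,F)$ from Proposition 6.3.
2. **V:** reject unless $|H|\le2N/k$ and all entries of $q_H$ are at least $1$. Send $\lceil\log N\rceil$ independent seeds, and let $\Lambda$ be the union of their sets. Also send a random Toeplitz hash function $h$, mapping encodings of blocks to $\Theta(\Delta\log^2N)$ bits.
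3. **P:** for each block $I$, round $q_I$ with every seed. Keep a result $y_I$ that satisfies Item 2 of Proposition 6.3, and send $h(y_I)$.
4. **V–P:** run the interaction of Theorem 3.2 for $\mathcal L$ on the implicit input $y$, with $\delta n=\zeta N/k$.
5. **P:** for each block $I$ that contains a queried bit, send $y_I$ and $q_I$.
6. **V:** accept if and only if all of the following checks pass.
   - (a) Each opened block matches its hash value and satisfies $y_I\in\Lambda$, $\min_{i\in I}q_i\ge1$, $\|y_I-q_I\|_\infty\le1$ and $\mathrm{cost}(y_I-q_I)\le E$.
   - (b) Each opened $q_I$ passes Lemma 7.1, with $n=G$, $\Delta'=\Delta$ and $a_i=\varphi'(y_i-q_i)/(2\beta)$. One set of samples serves all blocks.
   - (c) The values $q_H$ pass Lemma 7.1, with $n=\Delta'=N$ and $a=0$.
   - (d) The verifier of Theorem 3.2 accepts when its queries are answered from the opened blocks.

---

*Proof of Theorem 1.2.* The verifier draws its samples after the last message. So, by a union bound, all tests behave as in Lemma 7.1 except with probability $o(1)$. We assume that they do.

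**Completeness.** By the Chernoff bound, with probability $0.99$ every $i$ satisfies $|q_i^2-x_i^2|\le x_i/(2\sqrt k)$. Then $q_i\ge x_i/2\ge1$ and $|e_i|\le1/\sqrt k$. It follows that:

- $\|e_I\|^2\le\Delta$ in every block, and $\|e_H\|^2\le N$;
- $|H|\le2N/k$, and $\bar D(i)\le4k/N$ outside $H$.

Assume also that the code was found successfully. Then, with probability $1-o(1)$, every block has a seed for which the rounding succeeds.

For each block and seed, the weights $a_i$ are independent and have mean zero, by Item 1 of Proposition 6.3 and because $\varphi'$ is odd. By Hoeffding's inequality, $|\langle a,e_I\rangle|\le\Delta$ except with probability $2e^{-\Delta/2}$. We take a union bound over all blocks and seeds. So checks (a), (b) and (c) pass.

Finally, $\|y-x\|^2\le4N$. If $D$ is $\varepsilon_c$-close to the property, Claim 7.2 shows that the input is in $\mathcal L$. So check (d) passes.

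**Soundness.** Let $D$ be $\varepsilon_f$-far from the property, and fix the prover's first message. If $\|e_H\|^2>3N$ then check (c) fails, so assume otherwise. For each block, define
$$\mathrm{List}_I=\{y\in\Lambda:\ \mathrm{cost}(y-x_I)\le E+9\beta^2\Delta,\ \ \|y-x_I\|^2\le9G\}.$$

We first show that an opened block that passes (a) and (b) lies in its list. Such a block has $\|e\|^2\le3\Delta$ and $|\langle a,e\rangle|\le3\Delta$. Write $z_i=y_i-q_i$ and $d_i=x_i-q_i$. Then $d_i=e_i/2-d_i^2/(2q_i)$ and $|d_i|\le|e_i|$. Taylor's theorem gives
$$\varphi(y_i-x_i)\le\varphi(z_i)-\varphi'(z_i)d_i+\beta^2d_i^2\le\varphi(z_i)-\beta a_ie_i+(\beta+\beta^2)e_i^2 .$$
Summing over the block yields $\mathrm{cost}(y_I-x_I)\le E+9\beta^2\Delta$. Also, $\|y_I-x_I\|\le\sqrt G+\sqrt{3\Delta}\le3\sqrt G$.

By Proposition 6.2 and Markov's inequality, with probability $0.99$ all lists have size $2^{O(\Delta\log^2N)}$. The lists do not depend on $h$. So, for a large enough constant in the hash length, $h$ is injective on every list with probability $0.99$. Assume both events.

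After Step 3, define $y_I^*$ to be the member of $\mathrm{List}_I$ that has the claimed hash value. If there is none, let $y_I^*$ be $x_I$ rounded to the grid. The vector $y^*$ is fixed before Step 4, and $\|y^*-x\|^2\le9N$. Every opened block that passes (a) and (b) equals $y_I^*$.

By Claim 7.2, any string within $\zeta N/k$ bits of $y^*$ either violates the mass condition or yields a distribution that is $(\varepsilon_f-\rho)$-far from the property. No such string is in $\mathcal L$. By Theorem 3.2, check (d) passes with answers from $y^*$ with probability at most $0.01$. In total, the verifier accepts with probability at most $0.03+o(1)$.

**Complexity.**

- **Communication.** Steps 1 and 2 use $\widetilde O(N/k+G)$ bits. Step 3 uses $(N/G)\cdot\widetilde O(\Delta)=\widetilde O(N/k)$ bits. Step 4 uses $\widetilde O(N/k+\mathsf D)$ bits. It produces $\widetilde O(k)$ queries, so Step 5 uses $\widetilde O(kG)=\widetilde O(N/k)$ bits.
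- **Verifier.** It draws $O(L\sqrt G\log N/\Delta)=O(k^2\sqrt N\log N/\rho^2)$ samples. Outside Step 4, its work is quasi-linear in the samples and the communication. All of its messages are random coins.
- **Prover.** It draws $O(kN\log N/\rho^2)$ samples. It runs in time $\mathsf{poly}(\mathsf S)$, by Proposition 6.3 and Theorem 3.2. □
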